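\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,titlesec,natbib}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bf\Large\center}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Bias--Variance Proof of the Convergence Rates for\\ Evaluating Surrogates in Individualized Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surrogate regret, gain and efficiency measure how well a treatment rule built from a surrogate endpoint serves the primary outcome. \citet{xu2025} derive convergence rates for augmented inverse probability weighted (AIPW) estimators of these measures. Their proof compares each estimated score with its oracle version, and so has to show that the estimated rules and scores converge in $L_2$. We show that this comparison is unnecessary. Given the training data, each estimator is a sample mean. Its variance is bounded by a second moment, and its bias by a product of nuisance errors plus the contribution of one band around the cutoff of each rule. This proves all four of their rate theorems at once, in about a page. The resulting bound holds at every sample size, has explicit constants, and does not assume that any nuisance estimator is consistent. Like the original proof, ours needs bounded fitted inverse propensity weights to reach the stated rates. We make this condition explicit and show that the rates can fail without it. Asymptotic normality follows from one further step.
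\end{abstract}

\onehalfspacing

\section{Introduction}

Treatment decisions often have to be made before their real consequences can be measured. An advertiser sees visits long before purchases, and a clinician sees a biomarker long before survival. \citet{xu2025} ask what is lost when an individualized treatment rule (ITR) is chosen to optimize such a surrogate. Their main result, Theorem 1 of that paper, bounds the error of an AIPW estimator of this loss by $n^{-1/2}$ plus explicit functions of the nuisance errors. Their Theorems 2--4 extend it to budget constraints and to two related measures.

Their proof takes the standard route. It splits the error into an oracle average, an empirical process remainder and a bias. To dispose of the remainder, it proves that the estimated rules converge in $L_2$, deduces that the estimated score converges in $L_2$, and applies a sample-splitting lemma. The central limit theorem then handles the oracle average. Under a budget, each rule is a product of two indicators, which are perturbed separately. In all, the argument uses eight supplementary lemmas and a corollary.

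This paper gives a proof in which the oracle average never appears, so none of the steps that approximate it is needed. The standard route shows that the remainder is $o_P(n^{-1/2})$. The theorems claim only that the whole random fluctuation is $O_P(n^{-1/2})$, and for that a bounded second moment is enough. What remains is the bias. A budget-constrained rule has a single cutoff, so the estimated and true rules can disagree only on a single band, whose mass the margin condition bounds directly.

The shorter argument also proves more. It gives a finite-sample bound on the mean squared error, it drops every consistency assumption from the rate theorems, and it charges each rule one margin term where the original bound has two. One condition has to be spelled out: the fitted inverse propensity weights must be bounded in probability. The original proof uses this without stating it, and Example~\ref{ex:weights} shows that the theorem is false if it is simply omitted.

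Section 2 fixes notation and reviews earlier work. Section 3 recalls the evaluation measures, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material. They rely only on elementary inequalities and, for limit distributions, the classical central limit theorem.

\section{Setup}

\subsection{Basic Notation and Assumptions}

We work in the setting of \citet{xu2025}. A unit has covariates $X$, a treatment $A\in\{0,1\}$, and real potential outcomes $Y(a)$ and surrogates $S(a)$, with $Y=Y(A)$ and $S=S(A)$. Units are independent draws from a distribution $P$. We observe $(A,X,Y)$ in a dataset $\mathcal D_1$ of size $n_1$, and $(A,X,S)$ in a separate dataset $\mathcal D_2$ of size $n_2$, where $n_1/n_2\to\rho\in(0,\infty)$. Write
\[
e(X)=P(A=1\mid X),\qquad \mu_a(X)=E(Y\mid X,A=a),\qquad \mu_{S,a}(X)=E(S\mid X,A=a).
\]
We usually suppress the argument $X$. The next two assumptions are in force throughout.

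\begin{assumption}[Unconfoundedness]
For $a=0,1$, each of $Y(a)$ and $S(a)$ is independent of $A$ given $X$.
\end{assumption}

\begin{assumption}[Overlap]
For some $\epsilon>0$, we have $\epsilon\le e\le1-\epsilon$ almost surely.
\end{assumption}

The conditional average treatment effects on $Y$ and $S$ are then $\tau_Y=\mu_1-\mu_0$ and $\tau_S=\mu_{S,1}-\mu_{S,0}$.

\subsection{Related Literature}

One line of work studies AIPW estimators \citep{robins1994} by comparing an estimated score with its oracle version on a held-out sample \citep{chernozhukov2018,kennedy2020}; \citet{chernozhukov2023} give a finite-sample version. For optimal ITRs, this comparison is combined with a margin condition \citep{luedtke2016a}. The closest result to those of \citet{xu2025} is Theorem 1 of \citet{levis2024}, which gives a rate of the same form for a different constrained value. It also assumes consistent nuisance estimators, and it explicitly bounds the fitted propensity score away from 0 and 1.

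A second line of work is non-asymptotic. \citet{dudik2011} compute the bias and variance of the doubly robust estimator for a fixed policy when both nuisance models may be wrong. Our Lemma~\ref{lem:bv} is their style of analysis, applied conditionally to an estimated rule. Lemma~\ref{lem:band} adapts the sup-norm comparison argument of \citet[Lemma 5.1]{audibert2007} to an estimated cutoff. The single-cutoff form of a constrained rule appears in \citet{luedtke2016b}, and the form of the score as a weight times a residual appears in \citet{wu2018}.

None of these ingredients is new. Our contribution is to show that they suffice for the rate theorems of \citet{xu2025}, with no oracle comparison.

\section{Surrogate Evaluation Measures for ITRs}

Fix a budget $\lambda\in(0,1]$. Let $y_{1-\lambda}=\inf\{t:P(\tau_Y\le t)\ge1-\lambda\}$, and define $s_{1-\lambda}$ in the same way from $\tau_S$. The outcome-optimal and surrogate-optimal rules treat a unit when its effect exceeds both zero and the relevant quantile:
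\begin{equation}\label{eq:rules}
\pi_{Y,\lambda}=\ind\{\tau_Y>\max(0,y_{1-\lambda})\},\qquad
\pi_{S,\lambda}=\ind\{\tau_S>\max(0,s_{1-\lambda})\}.
\end{equation}
At $\lambda=1$ both quantiles are $-\infty$, and these are the unconstrained rules.

\begin{definition}[\citealp{xu2025}]\label{def:measures}
Each measure has the form $\theta=E(w\tau_Y)$, where
\[
w=\begin{cases}
\pi_{Y,\lambda}-\pi_{S,\lambda}&\text{for the $\lambda$-surrogate regret }R(\lambda),\\
\pi_{S,\lambda}&\text{for the $\lambda$-surrogate gain }G(\lambda),\\
\pi_{S,\lambda}-\lambda&\text{for the $\lambda$-surrogate efficiency }V(\lambda).
\end{cases}
\]
The unconstrained surrogate regret is $R=R(1)$.
\end{definition}

The three measures compare the surrogate-optimal rule with the outcome-optimal rule, with treating nobody, and with treating at random. In each case $|w|\le1$.

\section{Estimation and Inference}

Section 4.1 defines the estimators and bounds their bias and variance. Section 4.2 treats regret, and Section 4.3 treats gain and efficiency.

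\subsection{Constructing AIPW estimators}

Half of $\mathcal D_1$, consisting of $n$ units, is held out for evaluation. The other half, together with $\mathcal D_2$, forms the training data $\T$. From $\T$ we obtain $\hat e$, with values in $(0,1)$, and $\hat\mu_a$ and $\hat\mu_{S,a}$. We also obtain quantile estimates $\hat y_{1-\lambda}$ and $\hat s_{1-\lambda}$, which are real when $\lambda<1$ and equal $-\infty$ when $\lambda=1$. Any fitting method is allowed. Substitution gives $\hat\tau_Y$, $\hat\tau_S$, the rules $\hat\pi_{Y,\lambda}$, $\hat\pi_{S,\lambda}$, and $\hat w$, with $|\hat w|\le1$. The norms $\|\cdot\|_p$ are taken over a new unit with $\T$ held fixed.

\begin{definition}[Sample-Splitting Estimator]
The estimator $\hat\theta$ is the average, over the $n$ evaluation units, of
\begin{equation}\label{eq:score}
\hat\phi=\hat w\{\hat\tau_Y+\hat H(Y-\hat\mu_A)\},\qquad \hat H=\frac{A}{\hat e}-\frac{1-A}{1-\hat e}.
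\end{equation}
We denote it by $\hat R(\lambda)$, $\hat G(\lambda)$ or $\hat V(\lambda)$, according to the choice of $w$.
\end{definition}

Put $\hat m=(1-\hat e)\hat\mu_1+\hat e\hat\mu_0$. Since $\hat\mu_1-\hat m=\hat e\hat\tau_Y$ and $\hat\mu_0-\hat m=-(1-\hat e)\hat\tau_Y$, we have $\hat H(\hat\mu_A-\hat m)=\hat\tau_Y$. The score is therefore a weight times a residual:
\begin{equation}\label{eq:residual}
\hat\phi=\hat w\hat H\,(Y-\hat m).
\end{equation}
Define
\[
B_n=\left\|\frac1{\min(\hat e,1-\hat e)}\right\|_\infty,\quad
K_n=\|Y-\hat m\|_2,\quad
D_{1,n}=\|\hat e-e\|_2\left(\|\hat\mu_0-\mu_0\|_2+\|\hat\mu_1-\mu_1\|_2\right).
\]
The finite-sample bounds below are read as trivial when $B_n$ or $K_n$ is infinite.

\begin{lemma}\label{lem:bv}
If $E(Y^2)<\infty$, then
\[
\Var(\hat\theta\mid\T)\le\frac{B_n^2K_n^2}{n},\qquad
\bigl|E(\hat\theta\mid\T)-\theta\bigr|\le B_nD_{1,n}+\|\tau_Y(\hat w-w)\|_1 .
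\]
\end{lemma}

If $\hat e$ is clipped to a fixed interval $[c,1-c]$, then $B_n\le1/c$. The next example shows that some control of $B_n$ is needed, and that $L_2$ consistency of $\hat e$ does not provide it.

\begin{example}[Unbounded Weights]\label{ex:weights}
Let $X\sim\mathrm{Uniform}(0,1)$, $A\sim\mathrm{Bernoulli}(1/2)$ and $\xi\sim N(0,1)$ be independent, and let $Y(a)=a+\xi$ and $S(a)=-a$. Then $\tau_Y=1$, $\tau_S=-1$ and $R=1$. Suppose all four regression functions are estimated without error. For $n\ge2$, let $\hat e(x)=n^{-2}$ when $x\le n^{-1/2}$, and $\hat e(x)=1/2$ otherwise. Then $\|\hat e-e\|_2\le n^{-1/4}$. All stated hypotheses of Theorem 1 of \citet{xu2025} hold, and its conclusion would be $\hat R-R=O_P(n^{-1/2})$.

However, $\hat R-R=n^{-1}\sum_i\hat H_i\xi_i$. Given the pairs $(A_i,X_i)$, this is a centered normal variable. Its standard deviation is at least $n$ if some evaluation unit has $A_i=1$ and $X_i\le n^{-1/2}$, an event whose probability tends to one. Hence $|\hat R-R|\to\infty$ in probability.
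\end{example}

\subsection{Surrogate Regret and $\lambda$-Surrogate Regret}

The last term in Lemma~\ref{lem:bv} comes from units on which an estimated rule disagrees with its target. Such units lie in one band.

\begin{lemma}\label{lem:band}
Let $(\tau,q,\pi)$ be either $(\tau_Y,y_{1-\lambda},\pi_{Y,\lambda})$ or $(\tau_S,s_{1-\lambda},\pi_{S,\lambda})$, and let $\delta=\|\hat\tau-\tau\|_\infty$. Up to a null set,
\[
\{\hat\pi\ne\pi\}\subseteq
\begin{cases}
\{|\tau|\le\delta\}&\text{if }\max(q,\hat q)\le0,\\
\{|\tau-q|\le\delta+|\hat q-q|\}&\text{otherwise.}
\end{cases}
\]
\end{lemma}

The margin conditions of \citet{xu2025} bound the mass of exactly these bands.

\begin{assumption}[Margin Conditions]\label{ass:margin}
There are positive constants $C,\alpha_1,\alpha_2,\beta_1,\beta_2$ such that, for all $t\ge0$,
\begin{align*}
&\text{(a) }P(|\tau_Y|\le t)\le Ct^{\alpha_1},&&\text{(b) }P(|\tau_S|\le t)\le Ct^{\alpha_2},\\
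&\text{(c) }P(|\tau_Y-y_{1-\lambda}|\le t)\le Ct^{\beta_1},&&\text{(d) }P(|\tau_S-s_{1-\lambda}|\le t)\le Ct^{\beta_2}.
\end{align*}
Parts (c) and (d) are imposed only when $\lambda<1$.
\end{assumption}

With $\delta_Y=\|\hat\tau_Y-\tau_Y\|_\infty$ and $\delta_S=\|\hat\tau_S-\tau_S\|_\infty$, the remaining error terms of that paper are
\begin{align*}
D_{2,n}&=\delta_Y^{1+\alpha_1},&D_{4,n}&=(\delta_Y+|\hat y_{1-\lambda}-y_{1-\lambda}|)^{\beta_1},\\
D_{3,n}&=\delta_S^{\alpha_2},&D_{5,n}&=(\delta_S+|\hat s_{1-\lambda}-s_{1-\lambda}|)^{\beta_2}.
\end{align*}
We need only one term from each row:
\[
D_{Y,n}=\begin{cases}D_{2,n}&\text{if }\max(y_{1-\lambda},\hat y_{1-\lambda})\le0,\\ D_{4,n}&\text{otherwise,}\end{cases}
\qquad
D_{S,n}=\begin{cases}D_{3,n}&\text{if }\max(s_{1-\lambda},\hat s_{1-\lambda})\le0,\\ D_{5,n}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:regret}
Suppose that $E(Y^2)<\infty$, that $\|\tau_Y\|_\infty\le M$ for a constant $M\ge1$, and that Assumption~\ref{ass:margin} holds. Then, for every $n$,
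\begin{equation}\label{eq:main}
\left(E\left[\{\hat R(\lambda)-R(\lambda)\}^2\mid\T\right]\right)^{1/2}
\le B_n\left(K_nn^{-1/2}+D_{1,n}\right)+CM\left(D_{Y,n}+D_{S,n}\right).
\end{equation}
In particular, if $B_n$, $\|\hat\mu_0-\mu_0\|_2$ and $\|\hat\mu_1-\mu_1\|_2$ are $O_P(1)$, then
\begin{equation}\label{eq:rate}
\hat R(\lambda)-R(\lambda)=O_P\left(n^{-1/2}+D_{1,n}+D_{Y,n}+D_{S,n}\right).
\end{equation}
\end{theorem}

For $\lambda=1$, only parts (a) and (b) of Assumption~\ref{ass:margin} are used, and \eqref{eq:rate} reads
\[
\hat R-R=O_P(n^{-1/2}+D_{1,n}+D_{2,n}+D_{3,n}).
\]
This is Theorem 1 of \citet{xu2025}. Their Theorem 2 follows because $D_{Y,n}+D_{S,n}\le D_{2,n}+D_{3,n}+D_{4,n}+D_{5,n}$ when $\lambda<1$. They assume that all nuisance errors are $o_P(1)$, whereas we need only two of them to be $O_P(1)$. The condition $B_n=O_P(1)$ is the one they use tacitly when they drop the denominators $\hat e$ and $1-\hat e$ from their bounds.

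Consistency becomes relevant only when we identify the limit distribution. Let $\phi$, $H$ and $m$ denote $\hat\phi$, $\hat H$ and $\hat m$ evaluated at the true nuisance parameters.

\begin{proposition}\label{prop:regret}
In the setting of Theorem~\ref{thm:regret}, suppose that
\begin{equation}\label{eq:consistent}
B_n=O_P(1),\qquad \|\hat e-e\|_2+\|\hat\mu_0-\mu_0\|_2+\|\hat\mu_1-\mu_1\|_2=o_P(1).
\end{equation}
If $D_{1,n}+D_{Y,n}+D_{S,n}=o_P(n^{-1/2})$, then $n^{1/2}\{\hat R(\lambda)-R(\lambda)\}\xrightarrow{d}N(0,\Var\phi)$.
\end{proposition}

\subsection{$\lambda$-Surrogate Gain and $\lambda$-Surrogate Efficiency}

These two measures do not involve the outcome-optimal rule, so its error term disappears.

\begin{theorem}\label{thm:gain}
Let $\theta$ be $G(\lambda)$ or $V(\lambda)$. Theorem~\ref{thm:regret} and Proposition~\ref{prop:regret} hold with $\hat\theta-\theta$ in place of $\hat R(\lambda)-R(\lambda)$, with the corresponding score $\phi$, and with $D_{Y,n}$ deleted. Only parts (b) and (d) of Assumption~\ref{ass:margin} are required.
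\end{theorem}

This contains Theorems 3 and 4 of \citet{xu2025}. Together with Proposition~\ref{prop:regret}, it also contains their Propositions 1--4.

\section{Discussions}

The rates for surrogate regret, gain and efficiency follow from one bias--variance calculation and one observation about cutoffs. The proof uses sample splitting only through the independence of $\T$ and the evaluation units. It therefore applies unchanged to a single split dataset, and to each fold of a cross-fitted estimator.

The normal limits have a limitation that the rate theorems do not share. When $\lambda<1$ and the thresholds are the empirical quantiles proposed by \citet{xu2025}, neither $D_{4,n}$ nor $D_{5,n}$ is $o_P(n^{-1/2})$; see Section~\ref{sec:quantile}. The rate conditions in their Propositions 2--4 therefore cannot hold for those thresholds. Our conditions avoid these terms when the population quantiles are negative and consistently estimated, that is, when the budget does not bind. For a binding budget, inference should account for the sampling error of the quantile, as \citet{luedtke2016b} and \citet{levis2024} do in related problems. We do not pursue that here.

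\newpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\bf\Large Supplementary Material
\end{center}

Sections~\ref{sec:lemmas} and \ref{sec:rates} contain the whole proof of the convergence rates. Section~\ref{sec:clt} proves the normal limits, and Section~\ref{sec:quantile} justifies the comment on quantiles in Section 5.

\section{Auxiliary Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:bv}}

Given $\T$, the estimator is a mean of $n$ independent copies of $\hat\phi$. By \eqref{eq:residual}, $|\hat\phi|\le B_n|Y-\hat m|$, which gives the variance bound. By \eqref{eq:score},
\begin{align}
E(\hat\phi\mid X,\T)
&=\hat w\left\{\hat\mu_1-\hat\mu_0+\frac{e}{\hat e}(\mu_1-\hat\mu_1)-\frac{1-e}{1-\hat e}(\mu_0-\hat\mu_0)\right\}\notag\\
&=\hat w\tau_Y+\hat w(\hat e-e)\left\{\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\right\}.\label{eq:mean}
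\end{align}
The mean of the first term differs from $\theta=E(w\tau_Y)$ by at most $\|\tau_Y(\hat w-w)\|_1$. The second term has $L_1$ norm at most $B_nD_{1,n}$, by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{lem:band}}

Put $(b,r)=(0,0)$ in the first case and $(b,r)=(q,|\hat q-q|)$ in the second. Both cutoffs, $\max(0,q)$ and $\max(0,\hat q)$, lie in $[b-r,b+r]$: in the first case they are zero, and in the second they lie between $q$ and $\hat q$. If $|\tau-b|>\delta+r$, then, outside a null set, $\tau$ and $\hat\tau$ are both above this interval or both below it. Hence the two rules agree. \qed

\section{Proofs of Results in Section 4}

\subsection{Proof of the Rates in Theorems \ref{thm:regret} and \ref{thm:gain}}\label{sec:rates}

By Assumption~\ref{ass:margin}, the band in Lemma~\ref{lem:band} has mass at most $C\delta_Y^{\alpha_1}$ or $CD_{4,n}$ for the outcome rule, and at most $CD_{3,n}$ or $CD_{5,n}$ for the surrogate rule. On the first of these four bands $|\tau_Y|\le\delta_Y$, and on the other three $|\tau_Y|\le M$. Therefore
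\begin{equation}\label{eq:ruleerror}
\|\tau_Y(\hat\pi_{Y,\lambda}-\pi_{Y,\lambda})\|_1\le CMD_{Y,n},\qquad
\|\tau_Y(\hat\pi_{S,\lambda}-\pi_{S,\lambda})\|_1\le CMD_{S,n}.
\end{equation}
For regret, $\|\tau_Y(\hat w-w)\|_1$ is at most the sum of these two bounds. For gain and efficiency, the second bound alone applies. The root mean squared error is at most the standard deviation plus the absolute bias, so Lemma~\ref{lem:bv} gives \eqref{eq:main} and its analogue in Theorem~\ref{thm:gain}.

By Markov's inequality given $\T$, the error exceeds $t$ times this bound with probability at most $t^{-2}$. Finally, $\epsilon\|\mu_a\|_2^2\le E(\mu_A^2)\le E(Y^2)$, so $K_n\le\|Y\|_2+\|\hat\mu_0\|_2+\|\hat\mu_1\|_2=O_P(1)$. This gives \eqref{eq:rate} and its analogue. \qed

\subsection{Proof of the Normal Limits in Proposition \ref{prop:regret} and Theorem \ref{thm:gain}}\label{sec:clt}

The score $\phi=wH(Y-m)$ is square integrable, and it has mean $\theta$ by \eqref{eq:mean}. Let $\bar\phi$ be its average over the evaluation units. By the central limit theorem, it suffices to show that $n^{1/2}(\hat\theta-\bar\phi)=o_P(1)$. Given $\T$, this variable has mean $o_P(1)$, by Lemma~\ref{lem:bv} and \eqref{eq:ruleerror}, and variance at most $\|\hat\phi-\phi\|_2^2$. By Chebyshev's inequality, we need only show that $\|\hat\phi-\phi\|_2=o_P(1)$.

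Put $U=\hat w\hat H-wH$ and $Z=Y-m$. By \eqref{eq:residual}, $\hat\phi-\phi=\hat w\hat H(m-\hat m)+UZ$, so for every $k>0$,
\begin{equation}\label{eq:truncate}
\|\hat\phi-\phi\|_2\le B_n\|\hat m-m\|_2+k\|U\|_2+(B_n+\epsilon^{-1})\,\|Z\,\ind(|Z|>k)\|_2 .
\end{equation}
Direct subtraction gives
\[
\hat m-m=(1-\hat e)(\hat\mu_1-\mu_1)+\hat e(\hat\mu_0-\mu_0)-(\hat e-e)\tau_Y,\qquad
|U|\le\epsilon^{-1}\left(B_n|\hat e-e|+|\hat w-w|\right).
\]
The rate condition makes the bounds on the band masses in Section~\ref{sec:rates} tend to zero in probability, so $\|\hat w-w\|_2=o_P(1)$. Together with \eqref{eq:consistent}, this shows that the first two terms of \eqref{eq:truncate} are $o_P(1)$ for each fixed $k$. In the third, $B_n=O_P(1)$ and $Z$ is a fixed square-integrable variable. Let $n\to\infty$ and then $k\to\infty$. \qed

\section{Empirical Quantiles and the Rate Condition}\label{sec:quantile}

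Let $\lambda<1$. As in \citet{xu2025}, suppose that $\hat\tau_Y$ is fitted on the training half of $\mathcal D_1$, and that $\hat y_{1-\lambda}$ is the empirical $(1-\lambda)$-quantile of $\hat\tau_Y(X_i)$ over $\mathcal D_2$. Put $t_n=n^{-1/(2\beta_1)}$, and let $N$ count the units of $\mathcal D_2$ with $\tau_Y(X_i)\le y_{1-\lambda}+t_n$.

At least $(1-\lambda)n_2$ units of $\mathcal D_2$ have $\hat\tau_Y(X_i)\le\hat y_{1-\lambda}$. If $D_{4,n}\le n^{-1/2}$, then almost surely all of them are counted by $N$. By Assumption~\ref{ass:margin}(c), $N$ is binomial with success probability at most $1-\lambda+Cn^{-1/2}$. Since $n_2/n\to2/\rho$, the normal approximation to the binomial gives
\[
\limsup_{n\to\infty}P(D_{4,n}\le n^{-1/2})\le\limsup_{n\to\infty}P\{N\ge(1-\lambda)n_2\}
\le\Phi\left(C\sqrt{\frac{2}{\rho\lambda(1-\lambda)}}\right)<1,
\]
where $\Phi$ is the standard normal distribution function. Thus $D_{4,n}$ is not $o_P(n^{-1/2})$. Exchanging the roles of the two training samples and using Assumption~\ref{ass:margin}(d) gives the same conclusion for $D_{5,n}$.

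\end{document}
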